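\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\KTG}{K_{TG}}

\begin{document}

\title{The efficiency of local coarsening criteria\\ for algebraic multigrid with edge matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several aggregation based multigrid methods accept or reject agglomerates by solving small eigenvalue problems that bound the two-grid constant from above.
This paper determines how accurate any upper bound can be, in the worst case, if it is computed from patches with a radius of $r$ mesh widths.
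We consider Dirichlet problems on quasi-uniform meshes of two and three dimensional domains with uniformly thick complement, edge weights of contrast $\eta$, and agglomerates of bounded diameter.
For scalar problems, the smallest possible overestimation factor has the exact order $1+\eta/\log^2 r$ and tends to one as $r$ grows.
An explicit patch eigenvalue problem attains this order.
For linearized elasticity the exact order is $\eta$, however large $r$ is, which is also achieved by ignoring the weights.
Finally, we give a plane elasticity problem on which all criteria based on a local splitting of the edge energy stall for large contrast, although agglomerates of any fixed size give contrast independent convergence.
Up to a boundary term, this cannot happen for scalar problems.
\end{abstract}

\section{Introduction}\label{sec:intro}

The convergence of an algebraic two-grid method is governed by one global eigenvalue, the two-grid constant $\KTG$, \cite{FVZ}.
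Since it is too expensive to compute during coarsening, robust methods bound it by local eigenvalues.
Examples are element based algebraic multigrid (AMG), \cite{AMGe}, AMG based on computational molecules, \cite{KK}, and aggregation with quality control, \cite{NN11,NN12}; see \cite{MO} for a survey of such bounds.
Kogler and Sch\"oberl, \cite{KS}, formulated criteria $\mu_g^\delta$ of this kind in terms of edge matrices, so that one theory covers both scalar problems and linearized elasticity.
They observed that $\mu_g^0$, which uses the energy of the edges inside an agglomerate, rejects so many agglomerates in elasticity that coarsening stalls.
Their remedy $\mu_g^1$ adds energy from one ring of neighbors.

In this paper we ask what is gained by continuing this process.
Does a criterion that looks far enough eventually recognize every good coarsening?
We admit any rule that computes an upper bound for $\KTG$ as a maximum over patches of radius $r$, and write $\Gamma(\eta,r)$ for the smallest worst case overestimation factor of such a rule when the edge weights lie in $[1,\eta]$.
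For Dirichlet problems on quasi-uniform meshes and agglomerates of bounded diameter, under the assumptions of Section \ref{sec:pre}, we prove
\[
\Gamma(\eta,r)\sim 1+\frac{\eta}{\log^2 r}\quad\text{for scalar problems},
\qquad
\Gamma(\eta,r)\sim\eta\quad\text{for elasticity}.
\]
In the scalar case also $\Gamma(\eta,r)\to1$ for $r\to\infty$.
The two-grid constant is then a local quantity, without any regularity of the weights or periodicity of the mesh.
In elasticity it is not, and larger patches do not help.
The two problems thus share their sufficient conditions but differ as soon as one asks for a converse.
We show that this difference also affects the attainable coarsening rate.

The closest earlier result known to us is that of Napov and Notay, \cite{NN11}, who showed that their local bound is asymptotically sharp for a class of scalar problems with sufficiently regular aggregation patterns.
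For constant coefficients on uniform grids, local mode analysis was made rigorous in \cite{Brandt}.
The recent theory in \cite{KSA} uses Schur complements similar to those in $\mu_g^1$ and again bounds $\KTG$ from above.
We are not aware of an asymptotically exact converse for arbitrary weights, meshes and agglomerates, or of lower bounds that apply to all local criteria.
Our proofs borrow from other fields.
The scalar argument combines Lipschitz truncation, \cite{AF}, integration over the truncation level as in \cite{Lewis}, the separation of oscillation from concentration, \cite{FMP}, and the spirals of Nash, \cite{Nash}.
The elasticity examples use rotating squares, \cite{GE}, a structure whose soft deformations are known to be approximately conformal maps, \cite{CCHR}; see also \cite{SSML}.
That coercivity of systems with rough coefficients is not a pointwise property was shown in the continuous setting in \cite{Zhang}.

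\paragraph{Outline}
Section \ref{sec:pre} fixes the problems and the two-grid constant, and Section \ref{sec:tests} defines local tests and the patch criterion.
The scalar case is settled in Section \ref{sec:scal}, which also treats more general prolongations, and elasticity in Section \ref{sec:ela}.
Section \ref{sec:rates} compares coarsening rates.

\section{Preliminaries}\label{sec:pre}

Let $d\in\{2,3\}$, and measure lengths in units of the mesh size.
We fix parameters $s\ge7$ and $0<\gamma\le\gamma_0$, where the absolute constant $\gamma_0$ is so small that the examples below are admissible.
The set $\Omega\subset\R^d$ is the interior of the union of the elements of a finite conforming simplicial mesh.
The mesh is \emph{admissible} if every element has diameter at most $2$ and contains a ball of radius $\gamma$, and if
\begin{equation}\label{eq:thick}
|B(x,\rho)\setminus\Omega|\ge\gamma\rho^d\qquad\forall x\notin\Omega,\ \rho>0 .
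\end{equation}
Condition (\ref{eq:thick}) is invariant under scaling and holds, with some $\gamma$, for every Lipschitz polyhedron.

Vertices $i\in\mathcal V$ have positions $x_i$, and we set $t^{ij}=x_j-x_i$, $d_{ij}=|t^{ij}|$ and $x_{ij}=\frac12(x_i+x_j)$.
The set of edges is $\mathcal E$, the set of vertices on $\partial\Omega$ is $\mathcal D$, and $n=|\mathcal V\setminus\mathcal D|$.
Vectors that vanish on $\mathcal D$ form the space $V_0$.
We identify them with piecewise linear functions, extended by zero to $\R^d$.
As in \cite{KS}, edge matrices $E^{ij}$ define a discrete energy and its diagonal blocks,
\[
a(v)=\sum_{\{i,j\}\in\mathcal E}a_{ij}(v),\qquad a_{ij}(v)=\|v_i-v_j\|^2_{E^{ij}},\qquad D_i=\sum_{j}E^{ij}.
\]

\begin{problem}[scalar]\label{prob:scal}
Here $v_i\in\R$ and $E^{ij}=c^{ij}\in[1,\eta]$. The space $\mathcal R$ consists of the constant functions.
\end{problem}

\begin{problem}[linearized elasticity]\label{prob:ela}
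Here $v_i\in\R^d$ and $E^{ij}=c^{ij}\,t^{ij}\otimes t^{ij}$ with $c^{ij}\in[1,\eta]$. The space $\mathcal R$ consists of the rigid body modes.
\end{problem}

These are the finest level auxiliary energies of \cite[Section 4]{KS}, without vertex matrices.
A coarsening $\mathcal C$ is a partition of $\mathcal V\setminus\mathcal D$ into agglomerates.
The range of the tentative prolongation consists of the vectors that agree on every agglomerate with an element of $\mathcal R$, and the two-grid constant is
\begin{equation}\label{eq:ktg}
\KTG=\max_{0\ne v\in V_0}\frac{b(v)}{a(v)},\qquad
b=\sum_{C\in\mathcal C}b_C,\qquad
b_C(v)=\min_{y\in\mathcal R}\sum_{i\in C}\|v_i-y(x_i)\|_{D_i}^2 .
\end{equation}
If the symmetrized smoother is equivalent to $D=\operatorname{diag}(D_i)$, the two-grid condition number is equivalent to $\max\{1,\KTG\}$, \cite{FVZ}.
A \emph{configuration} consists of an admissible mesh, weights $c^{ij}\in[1,\eta]$, and a coarsening whose agglomerates have diameter at most $s$.

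\begin{notation}
Unless stated otherwise, constants, including those hidden in $\lesssim$, $\gtrsim$ and $\sim$, depend only on $\gamma$ and $s$.
The radius always satisfies $r\ge4s^2$, and $\omega_z=z+[-r,r]^d$ is the patch around $z\in\R^d$.
We write $|v|_1^2=\sum_{\mathcal E}|v_i-v_j|^2$, and $|v|_{1,z}^2$ for the same sum over the edges contained in $\omega_z$.
\end{notation}

\begin{lemma}\label{lem:basic}
For every configuration of either problem and all $v\in V_0$,
\[
b(v)\lesssim\big(\max_{\mathcal E}c^{ij}\big)\,|v|_1^2,\qquad |v|_1^2\lesssim a(v).
\]
If $b_C\neq0$, some $v\ne0$ supported in $C$ satisfies $b(v)\ge\frac12a(v)$.
Hence either $b=0$ or $\frac12\le\KTG\lesssim\eta$.
\end{lemma}

\begin{proof}
For the first bound, choose the constant $y=v_j$ with some $j\in C$ in (\ref{eq:ktg}), and estimate $|v_i-v_j|$ by $s$ times the largest gradient on the elements that meet the segment $[x_i,x_j]$.
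The second bound is trivial for Problem \ref{prob:scal}.
For Problem \ref{prob:ela}, the edge elongations of a shape-regular simplex control its strain, and Korn's first inequality holds on every domain with constant $2$.
Finally, if $b_C\ne0$, there is a $v\ne0$ supported in $C$ and $D$-orthogonal to $\mathcal R$, and then $b(v)=\|v\|_D^2\ge\frac12a(v)$.
\end{proof}

\section{Local Tests}\label{sec:tests}

In order to compare all conceivable local criteria, we restrict only the information they may use.

\begin{definition}[local test]\label{def:test}
The \emph{window} of a configuration at $z\in\R^d$ consists of the point $z$, the mesh, the weights of the edges contained in $\omega_z$, and the agglomerates with a vertex in $\omega_z$.
A \emph{test of radius $r$} is a function $F$ from windows to $[0,\infty]$, which may depend on $\eta$, $\gamma$ and $s$.
It has \emph{efficiency} $\Gamma$ if, for every configuration,
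\[
\KTG\le\sup_z F(\text{window at }z)\le\Gamma\,\KTG .
\]
The infimum of all efficiencies of tests of radius $r$ is $\Gamma(\eta,r)$.
\end{definition}

By \cite[Theorem 5.1]{KS}, $\max_C\mu_g^\delta(C)$ is the value of a test that satisfies the left inequality.
Allowing a test to know the whole mesh only strengthens our lower bounds.
These also remain valid, with the same proofs, if $\Gamma\KTG$ is relaxed to $\Gamma\max\{1,\KTG\}$.

For upper bounds we use a version of $\mu_g^\delta$ with a wide overlap.
Let $\chi_z(x)=\prod_{k}\cos\big(2\pi(x_k-z_k)/r\big)$ for $|x-z|_\infty\le r/4$, and $\chi_z(x)=0$ otherwise.
Then $|\nabla\chi_z|\lesssim1/r$.
With $Z=\frac r4\Z^d$ we have $\sum_{z\in Z}\chi_z^2=1$, and every point lies in at most $9^d$ patches $\omega_z$, $z\in Z$.

\begin{definition}[patch criterion]\label{def:patch}
With the barycenter $x_C$ of $C$, set
\[
b_z=\sum_{C\in\mathcal C}\chi_z(x_C)^2\,b_C,\qquad
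a_z=\sum_{\mathcal E}\chi_z(x_{ij})^2\,a_{ij},\qquad
\bar a_z=9^{-d}\sum_{\text{edges in }\omega_z}a_{ij}.
\]
For $\varepsilon>0$, let $\mu_z\in[0,\infty]$ be the smallest constant such that
\[
b_z(v)\le\mu_z\,\frac{a_z(v)+\varepsilon\,\bar a_z(v)}{1+\varepsilon}\qquad\forall v\in V_0 .
\]
Let $\nu_z\ge0$ be the smallest constant such that $b(v)\le\nu_z\,a(v)$ for all $v\in V_0$ with $v_i=0$ for $|x_i-z|_\infty>r/2$.
\end{definition}

Both numbers are computed from data in $\omega_z$, the first with free and the second with fixed values at the rim.
Summation over $z$ gives, for both problems,
\begin{equation}\label{eq:bracket}
\max_{z\in Z}\nu_z\le\KTG\le\max_{z\in Z}\mu_z .
\end{equation}

\section{Scalar Problems}\label{sec:scal}

This section concerns Problem \ref{prob:scal}.
To close the gap in (\ref{eq:bracket}), we must turn a vector with free values at the rim of a patch into one that vanishes there.
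Multiplication by $\chi_z$ does not suffice: for a linear function, the error is comparable to the energy for every $r$.
We will first reduce the amplitude of the vector while almost preserving the size of its differences.
This needs a discrete form of the pointwise Sobolev and Hardy inequalities of \cite{H96,H99}.

\begin{lemma}\label{lem:haj}
Let $v\in V_0$, $z\in\R^d$ and $X=\{i\in\mathcal V:|x_i-z|_\infty\le r/2\}$.
There are numbers $m_i\ge0$, $i\in X$, which vanish for $i\in\mathcal D$, such that
\[
|v_i-v_j|\le d_{ij}\max\{m_i,m_j\}\quad\forall i,j\in X,\qquad\qquad\sum_{i\in X}m_i^2\lesssim|v|_{1,z}^2 .
\]
\end{lemma}

\begin{proof}
Let $W=z+(-\frac34r,\frac34r)^d$. Set $f=|\nabla v|$ on the elements that meet $W$ and $f=0$ elsewhere, so that $\|f\|_{L^2}\lesssim|v|_{1,z}$.
Let $Mf$ be its Hardy--Littlewood maximal function.
For $i\neq j$ in $X$, the convex set $U=W\cap B(x_i,2d_{ij})$ contains $S=B(x_j,d_{ij}/8)$.
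For $x\in U$ and measurable $S'\subseteq U$, the mean $v_{S'}$ satisfies, by \cite[Lemma 7.16]{GT} and continuity in $x$,
\[
|v(x)-v_{S'}|\le\frac{(\operatorname{diam}U)^d}{d\,|S'|}\int_U|x-y|^{1-d}f(y)\,dy .
\]
A decomposition into dyadic shells shows that the integral is $\lesssim d_{ij}Mf(x)$.
The choice $S'=S$ gives $|v_i-v_j|\lesssim d_{ij}(Mf(x_i)+Mf(x_j))$.
If $j\in\mathcal D$, the choice $S'=S\setminus\Omega$ and (\ref{eq:thick}) give $|v_i-v_j|=|v_i|\lesssim d_{ij}Mf(x_i)$.
The first claim therefore holds if $m_i$ is a fixed multiple of $Mf(x_i)$ for $i\notin\mathcal D$.

For $|y-x_i|\le1$ we have $Mf(x_i)\lesssim Mf(y)$.
Indeed, $B(x_i,\rho)\subset B(y,2\rho)$ for $\rho\ge1$, and for $\rho<1$ the mean of $f$ over $B(x_i,\rho)$ is at most its value on some element contained in $B(y,4)$.
Unit balls contain a bounded number of vertices, so $\sum m_i^2\lesssim\|Mf\|_{L^2}^2\lesssim\|f\|_{L^2}^2$ by the maximal theorem.
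\end{proof}

\begin{lemma}[localization]\label{lem:loc}
Let $v\in V_0$ and $z\in\R^d$.
There are $w_i\in\R^3$, which vanish if $i\in\mathcal D$ or $\chi_z(x_i)=0$, and $h_i\ge0$ with $\sum_ih_i^2\lesssim|v|_{1,z}^2$, with the following property.
For all $i,j\in\mathcal V$ and $\xi\in\R^d$ with $\ell:=|x_i-\xi|+|x_j-\xi|\le\sqrt r$,
\begin{equation}\label{eq:loc}
\chi_z(\xi)|v_i-v_j|\le\ell\,(h_i+h_j),\qquad
\Big|\,|w_i-w_j|-\chi_z(\xi)|v_i-v_j|\,\Big|\le\frac{\ell\,(h_i+h_j)}{\log r}.
\end{equation}
\end{lemma}

\begin{proof}
Take $X$ and $m_i$ from Lemma \ref{lem:haj} and set $\bar m^2=r^{-d}\sum_Xm_i^2$.
We let $h_i$ be a large fixed multiple of $m_i+\bar m$ on $X$, and zero elsewhere.
The bound for $\sum h_i^2$ follows from $|X|\lesssim r^d$.
If $\chi_z$ vanishes at $x_i$, $x_j$ and $\xi$, then (\ref{eq:loc}) is trivial.
Otherwise $i$ and $j$ belong to
\[
X'=\{l\in\mathcal V:|x_l-z|_\infty\le r/4+\sqrt r\}\subseteq X,
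\]
and the first inequality follows from Lemma \ref{lem:haj}.
If $\bar m=0$, or if $r$ is below any fixed $r_0$, the second one holds with $w=0$.
We may thus assume that $r$ is large and, after scaling $v$, that $\bar m=1$.

\emph{Truncation.}
For $\Lambda\ge r^{1/8}$ let $G_\Lambda=\{i\in X:m_i\le\Lambda\}$.
This set contains $X\cap\mathcal D$ and misses at most $r^{d-1/4}$ vertices of $X$.
Let $\rho$ be a large fixed multiple of $r^{1-1/(4d)}$.
For $i\in X'$ and large $r$, all vertices within distance $\rho$ of $x_i$ lie in $X$.
If none of them is in $\mathcal D$, then $B(x_i,\rho-2)\subset\Omega$, so their number is $\gtrsim\rho^d$ and exceeds $r^{d-1/4}$.
In either case one of them lies in $G_\Lambda$.

The function
\[
v^\Lambda_i=\min_{j\in G_\Lambda}\,(v_j+\Lambda d_{ij})
\]
is $\Lambda$-Lipschitz on $X$ and equals $v$ on $G_\Lambda$.
If $i\in X'\setminus G_\Lambda$, then $m_i>\Lambda$, and comparison with a vertex of $G_\Lambda$ within distance $\rho$ gives $|v_i-v_i^\Lambda|\le\rho m_i+\rho\Lambda$.
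Therefore
\begin{equation}\label{eq:peak}
|v_i-v_i^\Lambda|\le2\rho\,m_i\qquad\forall i\in X'.
\end{equation}

\emph{Averaging over the level.}
Set $\kappa=\frac{\log r}{4\pi}$ and $\Lambda(\theta)=r^{1/8}e^{\kappa\theta}$, so that $\Lambda(\frac\pi2)=r^{1/4}$, and define
\[
g=\int_0^{\pi/2}v^{\Lambda(\theta)}\sin\theta\,d\theta,\qquad
p=\int_0^{\pi/2}\big(v-v^{\Lambda(\theta)}\big)\cos\theta\,d\theta .
\]
Both vanish on $X\cap\mathcal D$.
The function $g$ is $r^{1/4}$-Lipschitz, and $|p_i|\le2\rho m_i$ on $X'$ by (\ref{eq:peak}).
Fix $i,j\in X'$ with $d_{ij}\le\sqrt r$, and write $[\,\cdot\,]$ for the difference of the values at $i$ and $j$.
Let $m=\max\{m_i,m_j\}$, and let $\theta_0$ be the length of the interval $\{\theta\in[0,\frac\pi2]:\Lambda(\theta)<m\}$.
Since $[v^{\Lambda(\theta)}]=[v]$ for $\theta>\theta_0$,
\[
\begin{pmatrix}[g]\\ [p]\end{pmatrix}
=[v]\begin{pmatrix}\cos\theta_0\\ \sin\theta_0\end{pmatrix}
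+\int_0^{\theta_0}[v^{\Lambda(\theta)}]\begin{pmatrix}\sin\theta\\ -\cos\theta\end{pmatrix}d\theta .
\]
The integral has norm at most $d_{ij}\int_0^{\theta_0}\Lambda(\theta)\,d\theta\le d_{ij}m/\kappa$, and thus
\begin{equation}\label{eq:gp}
\Big|\sqrt{[g]^2+[p]^2}-|[v]|\Big|\le\frac{d_{ij}\,m}{\kappa}.
\end{equation}

\emph{Rolling up.}
The part $p$ already has a small amplitude.
The part $g$ is wound onto a circle of radius $R=r^{7/8}$ by $\Psi(t)=R\,(\sin\frac tR,\,1-\cos\frac tR)$.
Because $|[g]|\le r^{3/4}$, the chord $|[\Psi(g)]|=2R\,|\sin([g]/2R)|$ lies between $(1-r^{-1/4})|[g]|$ and $|[g]|$.
Set $y_i=(\Psi(g_i),p_i)\in\R^3$, which vanishes on $X\cap\mathcal D$.
With (\ref{eq:gp}) and $|[v]|\le d_{ij}m$ we obtain
\[
\big|\,|[y]|-|[v]|\,\big|\lesssim\frac{d_{ij}\,m}{\log r},\qquad
|y_i|\le2R+2\rho m_i\lesssim r^{1-1/(4d)}(1+m_i).
\]

\emph{Cut-off.}
Let $w_i=\chi_z(x_i)y_i$ on $X$ and $w_i=0$ elsewhere. Then
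\[
[w]-\chi_z(\xi)[y]=\big(\chi_z(x_i)-\chi_z(\xi)\big)y_i-\big(\chi_z(x_j)-\chi_z(\xi)\big)y_j ,
\]
and the right hand side has norm $\lesssim\ell\,r^{-1/(4d)}(1+m)$.
Since $d_{ij}\le\ell$ and $r^{-1/(4d)}\lesssim1/\log r$, this proves (\ref{eq:loc}).
\end{proof}

A quadratic form evaluated at $w$ will mean the sum of its values at the three components of $w$.

\begin{theorem}[the two-grid constant is local]\label{thm:upper}
There is a constant $c_0$ such that, with $\varepsilon=c_0\sqrt\eta/\log r$, every configuration of Problem \ref{prob:scal} satisfies $\mu_z\le(1+\varepsilon)^2\nu_z$ for all $z$.
Consequently,
\[
\KTG\le\max_{z\in Z}\mu_z\le\Big(1+\frac{c_0\sqrt\eta}{\log r}\Big)^2\KTG .
\]
\end{theorem}

\begin{proof}
We may assume $b_z\ne0$, and then $\nu_z\ge\frac12$ by Lemma \ref{lem:basic}.
In the scalar case
\[
b_C(v)=\sum_{\{i,j\}\subseteq C}\frac{D_iD_j}{\sum_{l\in C}D_l}\,(v_i-v_j)^2 .
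\]
So both $a$ and $b$ are sums of squared differences with nonnegative weights, and in both the weights at a vertex $i$ add up to at most $D_i\lesssim\eta$.
Given $v\in V_0$, apply Lemma \ref{lem:loc} with $\xi=x_C$ for pairs in an agglomerate $C$, and with $\xi=x_{ij}$ for edges.
In both cases $\ell\le2s\le\sqrt r$.
The triangle inequality in the weighted $\ell^2$ norms gives
\[
\sqrt{b_z(v)}\le\sqrt{b(w)}+e,\qquad
\sqrt{a(w)}\le\sqrt{a_z(v)}+e,\qquad
e^2\lesssim\frac{\eta}{\log^2r}\sum_ih_i^2\lesssim\frac{\eta}{\log^2r}\,\bar a_z(v).
\]
Choose $c_0$ such that $3e\le\varepsilon\sqrt{\bar a_z(v)}$.
By the support of $w$ we have $b(w)\le\nu_z\,a(w)$. Using $1\le\sqrt{2\nu_z}$ and the Cauchy--Schwarz inequality,
\[
b_z(v)\le\nu_z\Big(\sqrt{a_z(v)}+\varepsilon\sqrt{\bar a_z(v)}\Big)^2\le\nu_z(1+\varepsilon)\big(a_z(v)+\varepsilon\,\bar a_z(v)\big).
\]
This is the first claim, and the second follows from (\ref{eq:bracket}).
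\end{proof}

\subsection{General prolongations}

For smoothed prolongations, $b$ is in general no longer a sum of squared differences with nonnegative weights.
Nevertheless, the maximum that defines $\KTG$ is still almost attained within a single patch.

\begin{theorem}\label{thm:general}
Consider Problem \ref{prob:scal} on an admissible mesh.
Let $P\in\R^{n\times n_c}$ satisfy $P\mathbf 1=\mathbf 1$ and $\operatorname{cond}(P^TP)\le\kappa_P$, and let every column be supported in a set of diameter at most $s$.
Define $\KTG$ and $\nu_z$ with $b(v)=\min_y\|v-Py\|_D^2$. Then
\[
\max_{z\in Z}\nu_z\le\KTG\le\max_{z\in Z}\nu_z+\frac{c}{\log r},
\]
where $c$ depends only on $\gamma$, $s$, $\eta$ and $\kappa_P$.
\end{theorem}

\begin{proof}
In this proof, constants may also depend on $\eta$ and $\kappa_P$.
Let $G=D^{1/2}P/\|D^{1/2}P\|$.
The powers $(I-GG^T)^k$ converge at a fixed geometric rate to the orthogonal projector $\Pi$ onto $(\operatorname{range}G)^\perp$, and their entries vanish for $d_{ij}>ks$.
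Hence the entries of the matrix $B=D^{1/2}\Pi D^{1/2}$ of $b$ decay exponentially in $d_{ij}$.
As $B\mathbf 1=0$, we have $b(v)=-\sum_{\{i,j\}}B_{ij}(v_i-v_j)^2$, summed over pairs in $\mathcal V\setminus\mathcal D$.

Lemma \ref{lem:haj}, applied with a radius so large that $X=\mathcal V$, shows for arbitrary symmetric coefficients $q_{ij}$ that
\begin{equation}\label{eq:moment}
\sum_{\{i,j\}}|q_{ij}|(v_i-v_j)^2\lesssim\Big(\max_i\sum_j|q_{ij}|\,d_{ij}^2\Big)|v|_1^2\qquad\forall v\in V_0 .
\end{equation}
In particular $\nu:=\max_Z\nu_z\le\KTG\lesssim1$.
The form $q=\nu a-b$ is thus a sum of terms $q_{ij}(v_i-v_j)^2$ with $\sum_j|q_{ij}|(1+d_{ij})^3\lesssim1$.
Let $q'$ collect the terms with $d_{ij}\le\sqrt r$. By (\ref{eq:moment}), $|(q-q')(v)|\lesssim r^{-1/2}|v|_1^2$ on $V_0$.

For $v\in V_0$ and $z\in Z$, take $w$ from Lemma \ref{lem:loc}.
Then $q(w)\ge0$. With $\xi=x_{ij}$, the inequalities (\ref{eq:loc}) give $|w|_1\lesssim|v|_{1,z}$ and
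\[
\big|\,|w_i-w_j|^2-\chi_z(x_{ij})^2(v_i-v_j)^2\big|\lesssim\frac{d_{ij}^2(h_i^2+h_j^2)}{\log r}\qquad\text{for }d_{ij}\le\sqrt r .
\]
It follows that
\[
-\sum_{d_{ij}\le\sqrt r}\chi_z(x_{ij})^2\,q_{ij}(v_i-v_j)^2\lesssim\frac{|v|_{1,z}^2}{\log r}.
\]
Summing over $z\in Z$ and adding the remaining terms of $q$ yields $b(v)-\nu a(v)\lesssim|v|_1^2/\log r\le a(v)/\log r$.
\end{proof}

\subsection{A lower bound for all tests}

The slow decay in Theorem \ref{thm:upper} cannot be avoided.
Take two stiff boxes that almost touch in a corner.
Whether it is harmful to agglomerate across that corner depends on whether the boxes are held in place far away.

\begin{theorem}\label{thm:scal}
For Problem \ref{prob:scal}, $\Gamma(\eta,r)\sim1+\eta/\log^2r$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}, and clearly $\Gamma(\eta,r)\ge1$.
Let $R=\lceil2r\rceil+2$ and $H=\lceil\sqrt\eta\,\rceil R$.
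Let $\Omega=(-2R,2R)^2$, multiplied by $(-H,H)$ if $d=3$, and write $x'=(x_1,x_2)$.
We use the standard triangulation with vertices in $\Z^d$ and edge vectors in $\{0,1\}^d$.
Given $L$, an edge has weight $\eta$ if both ends satisfy $x'\in[1,L]^2$ or both satisfy $x'\in[-L,-1]^2$, and weight $1$ otherwise.
In every interior horizontal layer, the three vertices with $x'=(-1,-1),(0,0),(1,1)$ form an agglomerate.
All other agglomerates are single vertices.

Configuration I has $L=R$, and configuration II has $L=2R$.
Configuration III has the weights of I and only single vertices as agglomerates, so $\KTG^{\rm III}=0$.
If a patch meets one of the agglomerates with three vertices, it lies in $|x'|_\infty<R$, and the windows of I and II agree.
Otherwise the windows of I and III agree.
A test with efficiency $\Gamma$ therefore forces
\begin{equation}\label{eq:compare}
\KTG^{\rm I}\le\Gamma\,\KTG^{\rm II}.
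\end{equation}

In configuration I, consider
\[
\phi(x')=\frac{x_1+x_2}{|x_1|+|x_2|}\,\min\Big\{1,\,2-\frac{|x'|_\infty}{R}\Big\},\qquad\phi(0)=0 .
\]
It equals $\pm1$ on the two boxes and changes by $\lesssim1/(1+|x'|)$ along an edge at $x$.
For $d=2$, the vector $v=\phi$ has $a(v)\lesssim\log R$ and $b(v)\ge2\eta$.
For $d=3$, the vector $v=\phi(x')(1-|x_3|/H)$ has $a(v)\lesssim H\log R+\eta R^2/H\lesssim H\log R$ and $b(v)\gtrsim\eta H$.
Thus $\KTG^{\rm I}\gtrsim\eta/\log R$.

In configuration II, restrict $v\in V_0$ to one layer.
It vanishes on the two far sides of $S=[1,2R]^2$.
Integrating along rays from $(1,1)$ and averaging over their directions,
\[
|v(1,1)|\le\frac2\pi\int_S\frac{|\nabla v(y)|}{|y-(1,1)|}\,dy\lesssim\sqrt{\log R}\,\|\nabla v\|_{L^2(S)} .
\]
The last step uses that $\nabla v$ is elementwise constant for the part within distance one of $(1,1)$, and the Cauchy--Schwarz inequality for the rest.
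So $\eta\,v(1,1)^2$ is $\lesssim\log R$ times the energy of the layer, and the same holds at $(-1,-1)$.
At the middle vertex $D_i\lesssim1$, and $v(0,0)^2\le2v(1,1)^2+2(v(1,1)-v(0,0))^2$.
Choosing $y=0$ in (\ref{eq:ktg}) and summing over the layers gives $\KTG^{\rm II}\lesssim\log R$.
Now (\ref{eq:compare}) shows $\Gamma\gtrsim\eta/\log^2r$.
\end{proof}

\section{Linearized Elasticity}\label{sec:ela}

Applied to each component of a displacement, Lemma \ref{lem:loc} almost preserves $|u_i-u_j|$ but not the elongation $t^{ij}\cdot(u_j-u_i)$.
We now show that no other construction can take its place.
The example is a checkerboard of stiff boxes that touch in their corners, as the boxes in the chain of \cite[Section 7]{KS} do, with neighboring boxes turned in opposite directions, \cite{GE}.

Identify the plane with $\mathbb C$, with imaginary unit $\iu$.
For $p\in\Z+\iu\Z$ set $\tau_p=(-1)^{p_1+p_2}$, and let the box at $p$ be the closed square with corners
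\[
x_{p,e}=p+\frac e2\Big(1+\frac{\iu}{2}\tau_p\Big),\qquad e\in\{\pm1,\pm\iu\}.
\]
As $x_{p,e}=x_{p+e,-e}$, every corner belongs to two boxes.
The gaps are rhombi with diagonals $\frac12$ and $\frac32$.
We triangulate the plane by cutting each box from $x_{p,1}$ to $x_{p,-1}$ and each rhombus along its short diagonal.
For $d=3$ we multiply the triangles by the intervals $[l,l+1]$, $l\in\Z$, and split each prism into three tetrahedra according to a total order of the plane vertices.
The boxes then become infinite columns.
An edge is \emph{stiff} if it lies in a box, and
\[
a_0(u)=\sum_{\text{stiff edges}}\big(t^{ij}\cdot(u_j-u_i)\big)^2 .
\]
Let $\Omega_N$ be formed by the elements contained in $[-N,N]^d$.
Every $x\notin\Omega_N$ lies in an omitted element and within distance $2$ of the complement of the cube, so these meshes are admissible.

\begin{lemma}[Korn's inequality for the boxes]\label{lem:korn}
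Every finitely supported displacement on the infinite mesh satisfies $|u|_1^2\lesssim a_0(u)$, with an absolute constant.
\end{lemma}

\begin{proof}
First let $d=2$.
The five edges of a box form a rigid truss.
So there are rigid body modes $y_p(x)=\alpha_p+\iu\vartheta_p(x-p)$, with $\alpha_p\in\mathbb C$ and $\vartheta_p\in\R$ finitely supported, such that $\sum_{p,e}|u(x_{p,e})-y_p(x_{p,e})|^2\lesssim a_0(u)$.
With $\zeta_p=(\iu-\frac12\tau_p)\vartheta_p$, their jumps at the corners are
\begin{equation}\label{eq:jump}
J_e(p):=(y_{p+e}-y_p)(x_{p,e})=\alpha_{p+e}-\alpha_p-\frac e2(\zeta_p+\zeta_{p+e}),\qquad e\in\{1,\iu\},
\end{equation}
and $\sum_{p,e}|J_e(p)|^2\lesssim a_0(u)$.
Take Fourier series in $p$, and write $\mathsf s_k=\sin(\xi_k/2)$, $\mathsf c_k=\cos(\xi_k/2)$ and $\Sigma=\mathsf s_1^2+\mathsf s_2^2$.
Up to factors of modulus one, $\hat J_1$ and $\hat J_\iu$ equal $2\iu\mathsf s_1\hat\alpha-\mathsf c_1\hat\zeta$ and $2\iu\mathsf s_2\hat\alpha-\iu\mathsf c_2\hat\zeta$.
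Elimination of $\hat\alpha$ gives
\[
(\mathsf s_2^2\mathsf c_1^2+\mathsf s_1^2\mathsf c_2^2)\,|\hat\zeta|^2\le\Sigma\,\big(|\hat J_1|^2+|\hat J_\iu|^2\big).
\]
On $G=\{\Sigma\le1\}$ the factor on the left is $\Sigma-2\mathsf s_1^2\mathsf s_2^2\ge\Sigma/2$, so $\int_G|\hat\zeta|^2\lesssim a_0(u)$.
Because $\vartheta$ and $\tau\vartheta$ are real,
\[
|\hat\zeta(\xi)|^2+|\hat\zeta(-\xi)|^2=2|\hat\vartheta(\xi)|^2+\tfrac12|\hat\vartheta(\xi+(\pi,\pi))|^2 .
\]
Now $G=-G$, and the shift by $(\pi,\pi)$ turns $\Sigma$ into $2-\Sigma$, so $G$ and its shift cover the torus.
Hence $\int|\hat\vartheta|^2\le4\int_G|\hat\zeta|^2$ and $\sum_p\vartheta_p^2\lesssim a_0(u)$.
This bounds the differences of $u$ along stiff edges.
The ends of any other edge are joined by two stiff edges.

For $d=3$, write $u=(u',u_3)$ and $\partial f(x,l)=f(x,l+1)-f(x,l)$.
Call a family of numbers \emph{controlled} if the sum of their squares is $\lesssim a_0(u)$.
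The horizontal differences of $u'$ are controlled by the plane case, and $\partial u_3$ is controlled because vertical edges are stiff.
Up to sign and these two families, the elongation of the diagonal above a stiff horizontal edge from $x$ to $y$ equals
\begin{equation}\label{eq:shear}
(y-x)\cdot\partial u'(x,l)+u_3(y,l)-u_3(x,l),
\end{equation}
so this is controlled as well.
Let $T$ be one of the periods $(2,0)$, $(0,2)$ of the boxes, let $\nabla_Tf(x,l)=f(x+T,l)-f(x,l)$, and set $f=T\cdot u'$.
Add (\ref{eq:shear}) along a path of boundedly many stiff edges from $x$ to $x+T$.
Moving every $\partial u'$ to $x$ causes a controlled error, so $\partial f+\nabla_Tu_3$ is controlled.
The difference operators and their adjoints commute, which gives
\[
|\langle\partial f,\nabla_Tu_3\rangle|=|\langle\nabla_T^*f,\partial^*u_3\rangle|\le\|\nabla_Tf\|\,\|\partial u_3\|\lesssim a_0(u).
\]
Expanding $\|\partial f+\nabla_Tu_3\|^2$ shows that $\partial f$ is controlled for both $T$, and hence so is $\partial u'$.
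By (\ref{eq:shear}) the same holds for the differences of $u_3$ along stiff horizontal edges.
All remaining differences are short sums of controlled ones.
\end{proof}

Without finite support the lemma fails.
For $\vartheta_p=\tau_p$ and $\alpha_p=-p/2$, all jumps (\ref{eq:jump}) vanish, and the modes $y_p$ combine to
\[
u^*(x_{p,e})=-\tfrac12\,x_{p,e}+\tfrac58\,\iu\,\tau_p\,e .
\]
For $d=3$ we take $u^*$ horizontal and independent of $x_3$.
This displacement does not elongate any stiff edge, and its differences along all edges are bounded.
On a large scale it is a uniform contraction.
If the horizontal distance $\ell$ of two vertices $i,j$ is at least $3$, then $|t^{ij}\cdot(u^*_j-u^*_i)|\ge\frac12\ell^2-\frac54\ell\ge\frac14\ell$.
Rigid body modes cause no elongation, so
\begin{equation}\label{eq:nonrigid}
|u^*_i-y(x_i)|+|u^*_j-y(x_j)|\ge\frac{\ell}{4\,d_{ij}}\qquad\forall y\in\mathcal R .
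\end{equation}

\begin{theorem}[the two-grid constant is not local]\label{thm:ela}
For Problem \ref{prob:ela}, $\Gamma(\eta,r)\sim\eta$, with constants independent of $r$.
\end{theorem}

\begin{proof}
Consider the test that returns a large fixed multiple of $\eta$ if the window contains an agglomerate with $b_C\ne0$, and zero otherwise.
It does not look at the weights, and by Lemma \ref{lem:basic} it has efficiency $\lesssim\eta$.

For the lower bound, let $R\ge\max\{16,\,2r\log_2\eta\}$, take the mesh of $\Omega_{5R}$, and set
\[
\psi_k(x)=\min\big\{1,\max\{0,\,k-|x|_\infty/R\}\big\}.
\]
Stiff edges get the weight $\eta^{\psi_2(x_{ij})}$, and all others the weight $1$.
The agglomerates are formed by the cubes $[0,4)^d+4q$, $q\in\Z^d$. Their diameter is less than $7\le s$.

Within one patch $\omega_z$, the stiff weights differ by a factor of at most $\eta^{2r/R}\le2$.
Let $m$ be the smallest of them, or $m=1$ if there is none.
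Give the weight $m$ to all stiff edges that are not contained in $\omega_z$.
The new configuration has the same window at $z$, and by Lemmas \ref{lem:basic} and \ref{lem:korn} it satisfies
\[
b(u)\lesssim m\,|u|_1^2\lesssim m\,a_0(u)\le a(u)\qquad\forall u\in V_0 .
\]
A test with efficiency $\Gamma$ thus has a value $\lesssim\Gamma$ on this window.
As $z$ was arbitrary, the original configuration must have $\KTG\lesssim\Gamma$.

In the original configuration, consider $u=\psi_4u^*\in V_0$.
It agrees with $u^*$ on all edges of weight greater than one, so these carry no energy.
Its differences along all edges are bounded, because $|u^*|\lesssim R$.
Therefore $a(u)\lesssim R^d$.
On the other hand, $\gtrsim R^d$ of the cubes lie in $|x|_\infty\le R-2$.
Each contains two vertices of the form $x_{p,1}$ whose first coordinates differ by $3$.
At these vertices $D_i\gtrsim\eta I$, since the stiff edges there include $d$ orthogonal ones.
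By (\ref{eq:nonrigid}), $b(u)\gtrsim\eta R^d$, and so $\eta\lesssim\KTG\lesssim\Gamma$.
\end{proof}

\begin{remark}
Both inequalities in (\ref{eq:bracket}) can lose a factor of order $\eta$, for every $r$.
The configuration above has $\max_z\nu_z\lesssim1$ and $\KTG\gtrsim\eta$.
If all stiff edges have the weight $\eta$ instead, then $\KTG\lesssim1$, while $u^*$ shows that $\mu_z\gtrsim\eta$ on every interior patch, for every $\varepsilon$.
\end{remark}

\section{Coarsening Rates}\label{sec:rates}

A criterion that rejects one good coarsening might still accept another one of similar size.
We show that this is the case for scalar problems, independently of the contrast and already for $\mu_g^0$, but not for elasticity.
In this section the diameters of agglomerates are not restricted.
Recall from \cite{KS} that $\mu_g^0(C)$ is the smallest constant with $b_C\le\mu_g^0(C)\sum_{\text{edges in }C}a_{ij}$.

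\begin{theorem}\label{thm:nostall}
Consider Problem \ref{prob:scal} with arbitrary positive weights.
Let $\Delta$ be the largest vertex degree, and let $n_\partial$ be the number of vertices of $\mathcal V\setminus\mathcal D$ adjacent to $\mathcal D$.
Suppose that some space $V_c\subseteq V_0$ of dimension $n_c$ and some $K>0$ satisfy $\min_{y\in V_c}\|v-y\|_D^2\le K\,a(v)$ for all $v\in V_0$.
Then for every integer $k\ge1$ there is a coarsening with
\[
|\mathcal C|\le n_c+n_\partial+\frac nk,\qquad\text{and}\qquad
|C|\le\Delta k,\quad\mu_g^0(C)\le2K(\Delta k)^3\quad\forall C\in\mathcal C .
\]
\end{theorem}

\begin{proof}
We use a variant of Kruskal's algorithm, similar to the clustering in \cite{FH}.
Set $\Theta=2K\Delta k$ and $D(S)=\max_{i\in S}D_i$.
Start with single vertices as clusters, and go through the edges within $\mathcal V\setminus\mathcal D$ in order of decreasing weight.
If an edge joins different clusters $S,S'$ and $\min\{D(S),D(S')\}\le\Theta c^{ij}$, keep it and merge them.
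The kept edges form a spanning tree of every final cluster.

On the tree path between two vertices $i$ and $j$, the edge that was kept last is the lightest, and it merged a cluster containing $i$ with one containing $j$.
So all weights on the path are at least $\min\{D_i,D_j\}/\Theta$.
If $C$ is a subtree and $j\in C$ has the largest $D_j$, it follows that
\[
b_C(v)\le\sum_{i\in C}D_i(v_i-v_j)^2\le\Theta\,|C|^2\sum_{\text{edges }\{l,l'\}\text{ in }C}a_{ll'}(v).
\]
A tree with more than $\Delta k$ vertices has an edge whose removal leaves at least $k$ vertices on both sides.
We can therefore cut all clusters with at least $k$ vertices into subtrees with between $k$ and $\Delta k$ vertices.
These subtrees, of which there are at most $n/k$, and the clusters with fewer than $k$ vertices form $\mathcal C$.

At most $n_\partial$ of the small clusters are adjacent to $\mathcal D$.
Let $S$ be one of the others.
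Every edge leaving $S$ was rejected and has a weight below $D(S)/\Theta$, so these weights add up to less than $D(S)/(2K)$.
Hence $K\,a(v)<\|v\|_D^2$ for every $v\ne0$ that is constant on each such cluster and zero elsewhere.
No such $v$ can be $D$-orthogonal to $V_c$, so there are at most $n_c$ such clusters.
\end{proof}

For elasticity we allow any way of distributing the edge energy among patches.

\begin{definition}\label{def:cert}
A coarsening is \emph{certified with radius $r$ and threshold $\sigma$} if there are finitely many patches $\omega_z$ and numbers $\theta_{z,C},\theta_{z,ij}\ge0$, which vanish unless the agglomerate or edge is contained in $\omega_z$, such that $\sum_z\theta_{z,C}=1$, $\sum_z\theta_{z,ij}\le1$, and for every $z$
\begin{equation}\label{eq:cert}
\sum_{C\in\mathcal C}\theta_{z,C}\,b_C(v)\le\sigma\sum_{\mathcal E}\theta_{z,ij}\,a_{ij}(v)\qquad\forall v\in V_0 .
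\end{equation}
\end{definition}

This covers the conditions $\mu_g^\delta(C)\le\sigma$ of \cite{KS}, their analogues with any number of rings that fit into a patch, and the condition $\max_z\mu_z\le\sigma$.

\begin{theorem}\label{thm:stall}
Consider Problem \ref{prob:ela} for $d=2$ on the mesh of $\Omega_N$, $N\ge8r$, with weight $\eta$ on stiff edges and $1$ on all others.
There are absolute constants $c_1,c_2>0$ with the following properties.
\begin{enumerate}
\item For every integer $1\le k\le N$, some coarsening has $|\mathcal C|\le c_2\,n/k^2$ and $\KTG\le c_2k^2$.
\item Every coarsening that is certified with radius $r$ and a threshold $\sigma\le c_1\eta$ has $|\mathcal C|\ge c_1n$.
\end{enumerate}
\end{theorem}

\begin{proof}
All constants in this proof are absolute.
For the first part, agglomerate by a grid of squares of side $k$.
The Poincar\'e inequality on these squares, enlarged by $2$ in each direction, and Lemma \ref{lem:korn} give
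\[
b(u)\lesssim\eta k^2|u|_1^2\lesssim\eta k^2a_0(u)\le k^2a(u).
\]

For the second part, let $k_0$ be the largest number of vertices in a disc of radius $3$.
From any agglomerate we can remove disjoint pairs of vertices at distance at least $3$ until at most $k_0$ vertices remain.
By (\ref{eq:nonrigid}) and $D_i\gtrsim\eta I$, we get $b_C(u^*)\gtrsim\eta\,(|C|-k_0)$.
Let $Y$ be the set of vertices with $|x_i|_\infty\le N/2$, so $|Y|\gtrsim n$.
A patch that meets $Y$ contains no vertex of $\mathcal D$, and thus (\ref{eq:cert}) applies to $u^*$ on it.
Summing over these patches, and using that only edges of weight one are elongated,
\[
\eta\,\big(|Y|-k_0|\mathcal C|\big)\lesssim\sum_{C\cap Y\ne\emptyset}b_C(u^*)\le\sigma\sum_{\mathcal E}a_{ij}(u^*)\lesssim\sigma n .
\]
If $\sigma/\eta$ is small enough, this gives $k_0|\mathcal C|\ge|Y|/2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

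We have determined, up to constant factors, the worst case efficiency of local bounds for the two-grid constant of the tentative prolongation.
For scalar problems the patch criterion has the optimal order and is asymptotically exact.
A factor independent of the contrast requires $\log r$ of order $\sqrt\eta$, so at high contrast this is a structural result rather than a practical recipe.
Coarsening rates do not suffer from this, since nearly minimal coarse spaces, in the sense of Theorem \ref{thm:nostall}, pass the simplest criterion.

For linearized elasticity no radius improves the order of the worst case.
On a checkerboard of turned boxes, splitting criteria stall at large contrast because of a deformation that every patch permits and the boundary condition rules out.
The stabilization of \cite{KS} can therefore not be completed by adding further rings, and recognizing all good coarsenings requires global information.
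The scalar upper bounds were proved for quasi-uniform meshes with Dirichlet conditions on the whole boundary. Graded meshes and natural boundary conditions have not been treated.

\end{document}
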